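\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}

\title{Noise reuse and forecast collapse of attention-based models on a single price trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider softmax attention forecasts of a martingale price, trained on the overlapping windows of one path and evaluated on the continuation of that path. The increments are stationary, square integrable and have a conditional density. No mixing, Markov or ergodicity assumption is made. The temperature and a smooth bi-Lipschitz encoder of any size may be fitted to the data by any algorithm.

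If the training error tends to zero, the prediction error is asymptotically at least twice the Bayes risk. The constant is exact for bounded increments. With $n$ windows of length $L$, the critical inverse temperature is $n^{1/L}$. Above it the forecast reproduces one past noise trajectory. At diverging inverse temperatures below it the forecast collapses to the flat predictor.

This extends a recent bound of Andreoletti from the nearest-neighbor rule to trained attention, and removes the independence used in its proof. Two examples show how the bound fails on a single path outside our hypotheses.

\section{Introduction}

For a martingale price, the best forecast under squared loss repeats the last observed value. Andreoletti \cite{A} proposes that expressive models do worse because they copy training noise into their forecasts. His main result \cite[Proposition 2]{A} compares two predictors when the Bayes risk is $H\sigma^2$. The nearest-neighbor rule has risk at least $2H\sigma^2$, while a one-parameter linear rule has risk $H\sigma^2+O(1/n)$.

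That result leaves two questions open. First, it concerns one rule, which has neither attention weights nor learned parameters. Second, its proof takes an independent test pair and treats the noise of the selected neighbor as a typical noise. On one path, the noise of a window is part of the following windows, so it influences which neighbor is selected. Section~\ref{sec:ex} shows that this dependence can remove the whole excess risk.

For independent data, the factor two goes back to Cover and Hart \cite{CH,C}. Kulkarni and Posner \cite{KP} allow arbitrary inputs, with labels that are independent given all the inputs. Ryabko \cite{Ry} treats inputs that are independent given the labels. Holst and Irle \cite{HI} recover the classical limiting classification risk in a class of dependent models that includes hidden Markov models. Dasgupta and So \cite{DS} prove consistency for noiseless labels under an absolute continuity condition. Conditional densities given the infinite past are a classical hypothesis in density estimation \cite{GM}, and ergodicity alone does not make local averaging consistent \cite{GMY}.

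For null recurrent and integrated series, kernel smoothing is well understood when many observations fall within one bandwidth \cite{KT,WP}. Interpolation is the opposite regime. For attention over independent keys, Bruno et al.\ \cite{B} describe the passage from averaging to nearest-neighbor selection through a Poisson limit. Our three temperature regimes parallel theirs. Marked Poisson limits are also known for chaotic dynamical systems under decorrelation assumptions \cite{PS}. Finally, some interpolating rules with singular kernels are consistent \cite{DGK,BKS}, so the factor two cannot hold for every interpolator.

To our knowledge, none of these works gives the risk of an interpolating forecast built from the overlapping windows of a martingale, even without a trained encoder. We answer both questions above in this setting.

\subsection*{Notations and hypotheses}

Let $(\eta_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in a Polish space, and let $\mathcal G_t=\sigma(\eta_j:j\le t)$. The increment $\xi_t=X_t-X_{t-1}$ is a fixed measurable function of $(\eta_t,\eta_{t-1},\dots)$. Fix a lookback $L\ge1$ and a horizon $H\ge1$. Put $D=L+H$ and
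\[
U_i=(X_{i-L+1},\dots,X_i),\qquad Y_i=(X_{i+1},\dots,X_{i+H})=X_i\one+\eps_i ,
\]
where $\one$ is a vector of ones. The forecast is issued at time $0$, and the training dates are $I_n=\{-H-n+1,\dots,-H\}$. The price level may depend on $n$; we only require $X_{-L}$ to be $\mathcal G_{-L}$-measurable. We use two hypotheses.
\begin{itemize}
\item[(H1)] Almost surely, the conditional law of $\xi_1$ given $\mathcal G_0$ has a density. Moreover $(X_t-X_0)/t\to0$ in probability as $t\to\infty$.
\item[(H2)] $\E\xi_1^2<\infty$ and $\E[\xi_1\mid\mathcal G_0]=0$.
\end{itemize}
The second half of (H1) follows from (H2). Under (H2) we write $H\sigma^2=\E|\eps_0|^2$, as in \cite{A}. Both hypotheses hold for centered random walks, stationary GARCH models and stochastic volatility models, provided the variance is finite and the innovations have a density. The volatility may have arbitrarily long memory.

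An \emph{encoder} is a $C^1$ map $\Phi_n:\R^L\to\R^{d_n}$ such that, for a fixed $\kappa\ge1$,
\begin{equation}\label{eq:enc}
\kappa^{-1}|x-y|\le|\Phi_n(x)-\Phi_n(y)|\le\kappa|x-y|,\quad
\|\nabla\Phi_n(x)-\nabla\Phi_n(y)\|\le\kappa|x-y| .
\end{equation}
An example is $x\mapsto(x,g(x))$, where $g$ is a network with bounded first and second derivatives. Neither $d_n$ nor the number of parameters is restricted. Given an inverse temperature $\beta_n\in(0,\infty]$, the \emph{attention forecast} is
\[
\hat f_n(x)=\sum_{i\in I_n}w_i(x)Y_i,\qquad
w_i(x)=\frac{e^{-\beta_n|\Phi_n(x)-\Phi_n(U_i)|^2}}{\sum_{j\in I_n}e^{-\beta_n|\Phi_n(x)-\Phi_n(U_j)|^2}} .
\]
This is dot-product attention with query $\Phi_n(x)$, keys $2\beta_n\Phi_n(U_i)$ and biases $-\beta_n|\Phi_n(U_i)|^2$. For $\beta_n=\infty$, all the weight goes to the earliest minimizer of the distance. The rule of \cite{A} is the case $\beta_n=\infty$, $\Phi_n=\mathrm{id}$.

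We call $(\Phi_n,\beta_n)$ \emph{admissible} if it is $\mathcal G_{-L}$-measurable. It may thus be fitted in any way to the inputs and targets observed before the current window starts. The prediction error and the training error are
\[
\mathcal R_n=\E|Y_0-\hat f_n(U_0)|^2,\qquad
\widehat{\mathcal R}_n=\frac1n\sum_{i\in I_n}|Y_i-\hat f_n(U_i)|^2 .
\]
We write $\Delta_n=\hat f_n(U_0)-X_0\one$ for the deviation from the flat forecast. We also write $\mu g=\int g\,d\mu$, and $C,c$ for positive constants that may change from line to line.

\subsection*{Main results and organization of the paper}

In Section~\ref{sec:poisson}, we show that the past windows near the current one form, in the limit, a Poisson process whose noises are conditionally independent copies of the current noise. This yields a Cover--Hart theorem for overlapping windows without mixing.

Section~\ref{sec:risk} contains the main result, Theorem~\ref{thm:main}. Under (H1) and (H2), every admissible attention forecast satisfies
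\[
\widehat{\mathcal R}_n\to0\text{ in probability}\quad\Longrightarrow\quad\liminf_n\mathcal R_n\ge2H\sigma^2 .
\]
The theorem also bounds the risk at every temperature and locates the transition at $\beta_n\asymp n^{1/L}$. We then treat the linear benchmark on the same path.

Section~\ref{sec:ex} gives the two examples. The technical estimates are proved in the Appendix.

\section{Nearest windows along one trajectory}\label{sec:poisson}

Only (H1) is assumed in this section.

\subsection*{When does a path behave like an independent sample?}

We round prices to a fine grid. Rounded prices determine the noise of a window up to a small error, but they leave its position inside its grid cube almost uniform. Successive visits to a cube therefore have nearly independent positions, whatever the dependence between their noises.

\medskip\noindent\textit{Returns to a cube.}
Let $\theta$ and $(\zeta_t)$ be independent uniform variables on $[0,1)$, independent of $\eta$, and put $X'_t=X_t-X_0+\theta$. Given $\eta$, each fractional part $\{X'_t\}$ is uniform. Hence $(\eta_t,\{X'_t\},\zeta_t)_t$ is stationary, and we work on its canonical space. Set
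\[
\mathcal F_t=\sigma(\eta_j,\{X'_j\},\zeta_{j-H}:j\le t).
\]
The future of $\eta$ has the same conditional law given $\mathcal F_t$ as given $\mathcal G_t$.

For an integer $r\ge1$, let $\rho=2^{-r}$. Let $Q_i=q_i+[0,\rho)^L$ be the cube of the grid $(X_0-\theta+\rho\mathbb Z)^L$ that contains $U_i$. A date $i$ is a \emph{visit} if $Q_i=Q_0$.

The dates $1\le t\le n$ with $|X_t-X_0|\le\delta n$ and $|U_t-X_t\one|\le K$ occupy at most $C_{K,r}(\delta n+1)$ cubes. The expected number of other dates is at most $o(n)+n\P(|U_0-X_0\one|>K)$. Thus $Q_1,\dots,Q_n$ contain $o(n)$ distinct cubes in expectation. A cube has at most one first and one last occupation date. By stationarity, there are therefore almost surely infinitely many visits in both directions of time.

The shift $T_r$ to the next visit is then a bijection, up to null sets, which agrees piecewise with powers of the time shift. So it preserves $\P$. Returns to a quantized pattern are used in a similar way in \cite{MYG}.

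The invariant $\sigma$-fields $\mathcal I_r$ of $T_r$ increase with $r$, because $T_{r+1}$ is piecewise a power of $T_r$. Let $\nu_r$ and $\nu$ be the conditional laws of $\eps_0$ given $\mathcal I_r$ and $\bigvee_r\mathcal I_r$. Then $\nu_rg\to\nu g$ almost surely whenever $g(\eps_0)$ is integrable. By Birkhoff's theorem, $\nu_r$ is the limiting empirical law of the $\eps_i$ over the visits $i\le-D$. Consequently
\begin{equation}\label{eq:nu}
\nu\text{ is }\mathcal F_0\text{-measurable, and the law of }\eps_0\text{ given }\nu\text{ is }\nu .
\end{equation}
Since $\eps_0$ has a density given $\mathcal F_0$, it is almost surely not an atom of $\nu$. By \eqref{eq:nu}, $\nu$ almost surely has no atoms.

\medskip\noindent\textit{Uniform positions.}
Put $\bar X_t=\rho\lfloor X'_t/\rho\rfloor$ and consider the filtration
\[
\mathcal K_i=\mathcal F_{i-L}\vee\sigma(\bar X_t-\bar X_{t-1}:t\le i+H).
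\]
The rounded noise $c_i=(\bar X_{i+h}-\bar X_i)_{1\le h\le H}$ is $\mathcal K_i$-measurable, and $|c_i-\eps_i|\le\rho\sqrt H$.

By iterating (H1), the vector $(X'_t-\lfloor X'_{i-L}\rfloor)_{i-L<t\le i+H}$ has a conditional density $p$ given $\mathcal F_{i-L}$. Passing from $\mathcal F_{i-L}$ to $\mathcal K_i$ reveals exactly the dyadic cube of side $\rho$ containing this vector. Let $p_r$ be obtained by averaging $p$ on these cubes. Then $\E\|p-p_r\|_1\to0$ as $r\to\infty$, by bounded convergence.

A maximal coupling, performed with $\zeta_i$, now gives a stationary sequence $(W_i)$ with three properties:
\begin{itemize}
\item $W_i$ is uniform on $[0,1)^L$ given $\mathcal K_i$;
\item $W_i$ is $\mathcal K_{i+D}$-measurable;
\item $\P(U_i\ne q_i+\rho W_i)\le\E\|p-p_r\|_1$.
\end{itemize}
Call $i$ \emph{isolated} if $Q_j\ne Q_i$ for $i-D<j<i$. This event belongs to $\mathcal K_i$. Call $i$ \emph{good} if it is isolated and $U_i=q_i+\rho W_i$. Since $X_j\neq X_0$ almost surely for $j\ne0$, we have $\P(0\text{ is good})\to1$ as $r\to\infty$.

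\medskip\noindent\textit{The local picture.}
Let $\mathcal J_n$ be the family of finite integer intervals containing all the integers of $[-n/3,-D]$. For $J\in\mathcal J_n$, let $m$ be the number of isolated visits in $J$, replaced by $1$ if there are none. Define
\[
s=\frac{m^{1/L}}{\rho},\qquad N^u=\sum_{i\in J}\delta_{(s(U_i-u),\,\eps_i)} .
\]
We write $\av$ for the Lebesgue average over $u\in Q_0$. We write $Z=o_*(1)$ if
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\P\Big(\sup_{J\in\mathcal J_n}|Z|>\delta\Big)=0\qquad\text{for every }\delta>0 .
\]
Apply Birkhoff's theorem to $T_r$ and its inverse. The limiting frequency of visits that are not good has mean $\P(0\text{ is not good})$. Hence, for integrable $g(\eps_0)$,
\begin{equation}\label{eq:birk}
\begin{gathered}
\frac{1+\#\{\text{visits in $J$ that are not good}\}}m=o_*(1),\\
\frac1m\sum_{i\in J:\,Q_i=Q_0}g(\eps_i)=\nu g+o_*(1).
\end{gathered}
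\end{equation}

\begin{proposition}\label{prop:poisson}
Let $\varphi:\R^L\times\R^H\to[0,\infty)$ be bounded and Lipschitz, with $\varphi(x,e)=0$ for $|x|_\infty>R$. Put $\psi(e)=\int(1-\exp(-\varphi(x,e)))\,dx$. Then
\[
\av\exp(-N^u\varphi)=\exp(-\nu\psi)+o_*(1).
\]
\end{proposition}

\begin{proof}
Fix $r$ and condition on the event that $0$ is isolated. By Poincar\'e recurrence, the isolated visits form a sequence $\dots<t_{-1}<t_0=0<t_1<\cdots$. For $k\ge0$ the $t_k$ are $(\mathcal K_i)$-stopping times, and $t_{k+1}\ge t_k+D$. So $W_{t_k}$ is uniform given $\mathcal K_{t_k}$ and is $\mathcal K_{t_{k+1}}$-measurable.

Let $a=(2R)^L$, so that $\psi\le a$, and first take a deterministic integer $m\ge2a$. Put $B_m=[Rm^{-1/L},1-Rm^{-1/L}]^L$. For $0\le k\le m$, define
\[
F_k=\int_{B_m}\prod_{l=0}^{k-1}
\frac{\exp\big(-\varphi(m^{1/L}(W_{t_l}-y),c_{t_l})\big)}{1-\psi(c_{t_l})/m}\,dy .
\]
For $y\in B_m$, the factor of index $l$ has mean one given $\mathcal K_{t_l}$. Thus $(F_k)$ is a martingale for $(\mathcal K_{t_k})$. The products are bounded by $e^{2a}$, and each factor is within $4a/m$ of $1$ in $L^1(B_m)$. Hence $|F_{k+1}-F_k|\le C/m$, and the Azuma--Hoeffding inequality gives
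\begin{equation}\label{eq:azuma}
\P\big(|F_m-\operatorname{vol}(B_m)|>m^{-1/4}\mid 0\text{ is isolated}\big)\le2e^{-c\sqrt m}.
\end{equation}

The shift to the next isolated visit is an induced map of $T_r$, so it preserves the conditioned law. Therefore \eqref{eq:azuma} also holds for the integral built from any block $t_j,\dots,t_{j+m-1}$. Sum over $-m\le j\le0$ and over $m$. By the Borel--Cantelli lemma, the deviation exceeds $m^{-1/4}$ for only finitely many of these blocks.

For large $n$, the isolated visits in any $J\in\mathcal J_n$ form such a block, whose length tends to infinity uniformly in $J$. Define $\widetilde N^u$ like $N^u$, but using only the isolated visits, with positions $q_0+\rho W_i$ and marks $c_i$. We have shown that
\[
\av\exp(-\widetilde N^u\varphi)=\prod_{\text{isolated visits }i\in J}\Big(1-\frac{\psi(c_i)}m\Big)+o_*(1).
\]
Since $\psi$ is bounded and Lipschitz, \eqref{eq:birk} shows that the product is $\exp(-\nu\psi)+o_*(1)$.

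It remains to compare $N^u$ and $\widetilde N^u$. For $u\in q_0+\rho B_m$, only visits contribute to $N^u\varphi$, and this set has relative volume $1-o_*(1)$. On it, a good visit contributes at most $C\rho/m$ to the average of $|N^u\varphi-\widetilde N^u\varphi|$. Any other visit contributes at most $C/m$. The total is $o_*(1)$ by \eqref{eq:birk}.
\end{proof}

\subsection*{The neighbors of the current window}

From now on $r=r_n$ tends to infinity slowly. By a diagonal argument, any countable family of quantities that are $o_*(1)$ tends to zero in probability along all sufficiently slow sequences $r_n$. We use this without further comment.

View $N^u$ as a measure on $\R^L\times(\R^H\cup\{\infty\})$, with the vague topology. Random measures on this space converge in law if and only if their Laplace functionals converge at every nonnegative continuous function of compact support \cite[Theorem 16.16]{K}. By uniform approximation, countably many functions $\varphi$ as above suffice. Multiplying the identity of Proposition~\ref{prop:poisson} by bounded continuous functions of other variables gives the following property.

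\begin{itemize}
\item[(P)] Let $J\in\mathcal J_n$ be possibly random, and let $\Theta_n$ be a tight sequence in a Polish space. Let $u$ be uniform on $Q_0$ given all these variables and the path. Along any subsequence on which $(\Theta_n,\nu)$ converges in law,
\[
(\Theta_n,\nu,N^u)\Rightarrow(\Theta,\nu,N),
\]
where, given $(\Theta,\nu)$, $N$ is a Poisson process of intensity $dx\otimes\nu(de)$.
\end{itemize}

Now take $J=I_n^\circ:=\{i\in I_n:i\le-D\}$. The pairs $(U_i,\eps_i)_{i\in J}$, the variables $q_0,s,\nu_r,c_0$, and any admissible $(\Phi_n,\beta_n)$ are $\mathcal K_0$-measurable. Given $\mathcal K_0$, the point $q_0+\rho W_0$ is uniform on $Q_0$. It equals $U_0$ with probability tending to one. We may therefore \emph{take $u=U_0$} in (P), and in any estimate in probability, provided the other variables involved are $\mathcal K_0$-measurable up to errors tending to zero in probability. This includes $\eps_0$, $\nu$ and $\nu g$.

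The $L$ dates of $I_n\setminus I_n^\circ$ overlap the current window. For them $U_i-U_0$ is nonzero and does not depend on $n$, so $s|U_i-U_0|\to\infty$.

Finally, put $A_n=(\nabla\Phi_n(q_0)^\top\nabla\Phi_n(q_0))^{1/2}$. This $L\times L$ matrix has its eigenvalues in $[\kappa^{-1},\kappa]$. By \eqref{eq:enc},
\begin{equation}\label{eq:lin}
\big|\,|\Phi_n(x)-\Phi_n(y)|-|A_n(x-y)|\,\big|\le\kappa|x-y|\max(|x-q_0|,|y-q_0|).
\end{equation}
Near the current window, the trained encoder thus acts only through $A_n$, which we include in $\Theta_n$.

\begin{corollary}\label{cor:CH}
Assume (H1) and let $\Phi_n$ be admissible. Fix $k$, and let $i_1,\dots,i_k\in I_n$ be the dates with the $k$ smallest values of $|\Phi_n(U_i)-\Phi_n(U_0)|$, in increasing order. Then
\[
(Y_0-X_0\one,\,Y_{i_1}-X_0\one,\dots,Y_{i_k}-X_0\one)\Rightarrow(e_0,e_1,\dots,e_k),
\]
where, given $\nu$, the $e_j$ are independent with law $\nu$. If $X=\eta$ is itself stationary and ergodic, then $\nu$ is the conditional law of $\eps_0$ given $U_0$.
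\end{corollary}

\begin{proof}
Apply (P) with $u=U_0$ and $\Theta_n=(A_n,\eps_0)$, and let $A$ be the limit of $A_n$. The atoms $(x_j,e_j)$ of $N$ have distinct values of $|Ax_j|$, and we order them by these values. By \eqref{eq:enc} and \eqref{eq:lin}, the first $k$ rescaled neighbors and their noises converge in law to the first $k$ atoms. In particular $X_{i_j}-X_0\to0$ in probability. Together with \eqref{eq:nu}, this identifies the same limit along every subsequence.

In the stationary ergodic case, the grid is determined by $\theta'=\{\theta-X_0\}$, which is independent of $X$. The ergodic theorem identifies $\nu_r$ with the law of $\eps_0$ given $(\theta',Q_0)$. Martingale convergence as $r\to\infty$ gives the last claim.
\end{proof}

For a bounded stationary ergodic series satisfying (H1), such as a series of returns, the nearest-neighbor risk therefore converges to $2\E|Y_0-\E[Y_0\mid U_0]|^2$. We now turn to prices.

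\section{Prediction error for martingale prices}\label{sec:risk}

Assume (H1) and (H2), and put $v=\int|e|^2\nu(de)$. By \eqref{eq:nu}, the law $\nu$ is centered and $\E v=H\sigma^2$. Since $\nu$ has no atoms, $v>0$. If $\E[|\eps_0|^2\mid\mathcal G_0]$ is constant, then $v=H\sigma^2$. The amount of reused noise is measured by
\[
\mathcal E_n=\E\Big[v\sum_{i\in I_n}w_i(U_0)^2\Big]\in[0,H\sigma^2].
\]

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $(\Phi_n,\beta_n)$ be admissible.
\begin{enumerate}
\item[(a)] We have $\mathcal R_n\ge H\sigma^2+\mathcal E_n-o(1)$. If the increments are bounded and $\beta_n\ge\log n$, then $\mathcal R_n=H\sigma^2+\mathcal E_n+o(1)$.
\item[(b)] $\mathcal E_n\to H\sigma^2$ if and only if $\beta_n/n^{1/L}\to\infty$ in probability. In that case $(\eps_0,\Delta_n)\Rightarrow(e_0,e_1)$, with the limit of Corollary~\ref{cor:CH}.
\item[(c)] $\mathcal E_n\to0$ if and only if $\beta_n/n^{1/L}\to0$ in probability. If in addition $\beta_n\to\infty$ in probability, then $\Delta_n\to0$ in probability.
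\item[(d)] If $\widehat{\mathcal R}_n\to0$ in probability, then $\beta_n/n^{1/L}\to\infty$ in probability, and consequently
\[
\liminf_{n\to\infty}\mathcal R_n\ge2H\sigma^2 .
\]
\end{enumerate}
\end{theorem}

The proof uses the local temperature $\tau_n=s^2/\beta_n$ and four estimates, which are proved in the Appendix. In the first two, $J$ and $u$ are as in (P).

\begin{lemma}\label{lem:scale}
We have $n^{1/(2L)}/s=O_\P(1)$. For $J=I_n^\circ$, also $s/n^{1/(2L)}=O_\P(1)$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $\lambda=s$, or let $\lambda=\min(s,\sqrt{\beta_n})$ with $\beta_n\to\infty$ in probability. Then
\[
\Gamma(\lambda):=(\lambda/s)^L\sum_{i\in J}\frac{1+|\eps_i|}{(1+\lambda|U_i-u|)^{L+1}}=O_\P(1),
\]
and the contribution of the dates with $Q_i\ne Q_0$ tends to zero in probability.
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $J=I_n^\circ$, and let $(\Phi_n,\beta_n)$ be admissible with $\beta_n\to\infty$ in probability. For every $\delta>0$,
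\[
\lim_{M\to\infty}\limsup_{n\to\infty}\P(\tau_n\ge M,\ |\Delta_n|>\delta)=0 .
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
For any data, any encoder and any finite $\beta_n$, there are numbers $G_i\ge1$ with $\sum_{i\in I_n}G_i\le C\sum_{i\in I_n}(1+|\eps_i|)$ such that
\[
|\hat f_n(x)-\hat f_n(U_i)|\le C(1+\sqrt{\beta_n})\,|x-U_i|\,G_i^2
\]
whenever $\kappa\sqrt{\beta_n}|x-U_i|G_i\le1/4$. Here $C$ depends only on $L,H,\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $\Delta_n$ is square integrable and $\mathcal G_0$-measurable, so (H2) gives
\begin{equation}\label{eq:pyth}
\mathcal R_n=H\sigma^2+\E|\Delta_n|^2 .
\end{equation}

\noindent\textit{Limit of the attention weights.}
Take $J=I_n^\circ$, $u=U_0$ and $\Theta_n=(A_n,\tau_n,\eps_0,v)$, with $\tau_n$ in the compact interval $[0,\infty]$. Every subsequence has a further subsequence on which (P) holds jointly with the tight variables $\Gamma(s)$ and $(\xi_t)_{|t|\le2D}$. By Skorokhod's representation theorem, we may argue as if this convergence were almost sure. Denote the limits of $A_n,\tau_n$ by $A,\tau$, and order the atoms $(x_j,e_j)_{j\ge1}$ of $N$ by $|Ax_j|$. For $0<\tau<\infty$, put
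\[
p_j=\frac{\exp(-|Ax_j|^2/\tau)}{\sum_l\exp(-|Ax_l|^2/\tau)} .
\]
For $\tau=0$ put $p=(1,0,0,\dots)$, and for $\tau=\infty$ put $p=0$. Let $\Delta=\sum_jp_je_j$. These series converge absolutely, since $\nu$ has a first moment.

Suppose that $\tau<\infty$. For $R$ and $n$ large, a date with $z=s|U_i-U_0|\ge R$ has weight at most $\exp(-z^2/(2\kappa^2\tau_n))$, by comparison with the nearest date. Also $|Y_i-X_0\one|\le|\eps_i|+\sqrt H z/s$. Since $\Gamma(s)$ is bounded, these dates contribute arbitrarily little to $\sum_iw_i(U_0)(1+|Y_i-X_0\one|)$ when $R$ is large. The $L$ overlapping dates are negligible, because for them $z\to\infty$. The finitely many remaining atoms converge, and \eqref{eq:lin} applies to them. Hence
\begin{equation}\label{eq:lim}
\sum_iw_i(U_0)^2\to\sum_jp_j^2,\qquad\Delta_n\to\Delta\qquad\text{on }\{\tau<\infty\}.
\end{equation}
Suppose that $\tau=\infty$. For every $k$, the ratios between the $k$ largest weights tend to one. The largest weight thus tends to zero, and the first convergence in \eqref{eq:lim} still holds.

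Given $(\Theta,\nu)$ and the positions $x_j$, the marks are independent and centered, with second moment $v$. Since $v$ is integrable and the sums of squared weights are at most one, along our subsequence
\begin{equation}\label{eq:En}
\mathcal E_n\to\E\Big[v\sum_jp_j^2\Big]=\E|\Delta|^2 .
\end{equation}

\noindent\textit{Prediction error.}
As $\Delta=0$ on $\{\tau=\infty\}$, Fatou's lemma and \eqref{eq:lim} give $\liminf\E|\Delta_n|^2\ge\E|\Delta|^2$. With \eqref{eq:pyth} and \eqref{eq:En}, this proves the inequality in (a).

If $\beta_n\to\infty$ in probability, Lemma~\ref{lem:avg} handles the event $\{\tau=\infty\}$, so that $\Delta_n\Rightarrow\Delta$. The entropy of the weights is at most $\log n$, which gives
\[
\sum_iw_i(U_0)|\Phi_n(U_i)-\Phi_n(U_0)|^2\le|\Phi_n(U_{-H})-\Phi_n(U_0)|^2+\frac{\log n}{\beta_n}.
\]
For bounded increments and $\beta_n\ge\log n$, it follows that $\Delta_n$ is uniformly bounded. Then $\E|\Delta_n|^2\to\E|\Delta|^2$, which completes (a).

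\medskip\noindent\textit{Critical temperature.}
The sum $\sum_jp_j^2$ equals one exactly when $\tau=0$, and zero exactly when $\tau=\infty$. Since $v>0$, \eqref{eq:En} shows that $\mathcal E_n\to H\sigma^2$ if and only if $\tau_n\to0$ in probability. Likewise, $\mathcal E_n\to0$ if and only if $\tau_n\to\infty$ in probability. By Lemma~\ref{lem:scale}, these are the conditions in (b) and (c). In the first case $\Delta=e_1$. In the second case Lemma~\ref{lem:avg} gives the last assertion of (c).

\medskip\noindent\textit{Interpolating predictor.}
We now examine the forecast near a typical training window. Choose $\iota$ independently and uniformly among the dates $i\in I_n$ with $i-n/3\ge\min I_n$. For large $n$ there are at least $n/2$ of them. Move the time origin to $\iota$. The stationary system keeps its law, and the training dates become $J=I_n-\iota\in\mathcal J_n$. Let $u$ be an auxiliary uniform point of $Q_0$, and define $s,A_n,\tau_n$ for this origin and this $J$. The parameters now depend on the future. This is allowed in (P), because they do not depend on $u$.

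Let $i_1,i_2$ be the two training dates nearest to $u$ in the encoded distance. Consider any nonnegative random array $(g_i)$ attached to the training dates before $\iota$ and $u$ are drawn, and let $\bar g$ be its mean. We claim that
\begin{equation}\label{eq:typ}
g_{i_1}+g_{i_2}\le O_\P(1)\,\bar g .
\end{equation}
Let $g^*$ be the mean of the array over the training windows in the selected cube. The average of $g^*$ over $\iota$ is at most $2\bar g$. By \eqref{eq:birk}, for fixed $R$,
\[
\av\sum_{i\in J:\,Q_i=Q_0}g_i\,\ind\{s|U_i-u|\le R\}\le CR^L(1+o_\P(1))\,g^* .
\]
By (P), when $R$ and then $n$ are large, $U_{i_1}$ and $U_{i_2}$ lie within $R/s$ of $u$ with probability close to one. Since $s\rho\to\infty$, they then also lie in $Q_0$ with probability close to one. Two applications of Markov's inequality prove \eqref{eq:typ}.

Apply \eqref{eq:typ} to the squared training residuals. If $\widehat{\mathcal R}_n\to0$ in probability, the residuals at $i_1$ and $i_2$ tend to zero in probability. Apply it also to the numbers $G_i$ of Lemma~\ref{lem:lip}, with $G_i=1$ when $\beta_n=\infty$. This gives $G_{i_1}=O_\P(1)$. Pass to an almost surely convergent subsequence as before, now including $G_{i_1}$ and the two residuals.

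On $\{0<\tau<\infty\}$, the argument for \eqref{eq:lim}, applied at the point $U_{i_1}$, shows that the residual at $i_1$ converges to
\[
\frac{\sum_{j\ge2}\exp(-|A(x_j-x_1)|^2/\tau)\,(e_1-e_j)}{\sum_{j\ge1}\exp(-|A(x_j-x_1)|^2/\tau)} .
\]
The coefficient of $e_1$ is positive. Given $A,\tau,\nu$, the positions and the other marks, $e_1$ has no atoms. So this limit is almost surely nonzero.

On $\{\tau=\infty\}$, we have $|U_{i_1}-U_{i_2}|=O(1/s)$ and $(1+\sqrt{\beta_n})/s\to0$. Lemma~\ref{lem:lip} gives $\hat f_n(U_{i_1})-\hat f_n(U_{i_2})\to0$. The difference of the two residuals thus tends to $e_1-e_2$, which is almost surely nonzero.

Both events must therefore be null, so $s^2/\beta_n\to0$ in probability. The first part of Lemma~\ref{lem:scale} gives $\beta_n/n^{1/L}\to\infty$ in probability. Parts (a) and (b) finish the proof of (d).
\end{proof}

We complete the comparison with the linear rule of \cite{A}, namely $\hat f^{\,\ell}_n(U_0)=\hat aX_0\one$, where $\hat a$ minimizes $\sum_{i\in I_n}|Y_i-aX_i\one|^2$. As in \eqref{eq:pyth}, its excess risk given $\mathcal G_0$ is $H(\hat a-1)^2X_0^2$. The order $1/n$ below is classical for random walks \cite{Ing}.

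\begin{proposition}\label{prop:lin}
Assume (H1) and (H2), and let the price at the first training date be a fixed number $x_*$. Then $(\hat a-1)^2X_0^2=O_\P(1/n)$. If moreover $x_*\ne0$, the increments are bounded and $\E[\xi_1^2\mid\mathcal G_0]\ge c>0$, then
\[
\E|Y_0-\hat f^{\,\ell}_n(U_0)|^2=H\sigma^2+O(1/n).
\]
\end{proposition}

The proof is in Appendix A.4. It does not use the conditional symmetry assumed in \cite{A}, and it derives the integrability of the inverse normalizer instead of assuming it. Under the hypotheses of its second part, the ratio of the nearest-neighbor risk to the linear risk tends to exactly two.

\section{Two examples: stale quotes and long lookbacks}\label{sec:ex}

In both examples $H=1$, the price is a martingale with stationary increments, and the forecast is the nearest-neighbor rule. Its risk tends to $\sigma^2$ rather than $2\sigma^2$.

\medskip\noindent\textit{The density assumption cannot be dropped.}
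Let $L=1$. Let every second increment be zero, with the parity chosen at random, and let the others be independent and uniform on $[-1,1]$. Each price is then quoted twice in a row.

The earliest nearest date $i$ is the first of its pair, unless $i=\min I_n$. This exception requires $|X_{-n}-X_0|\le1$, which has vanishing probability. Otherwise $\Delta_n=X_i-X_0$. This tends to zero in probability by the recurrence argument of Section~\ref{sec:poisson}, which does not use densities. Since $|\Delta_n|\le2$, we get $\mathcal R_n\to\sigma^2$. The effect of ties on dependent nearest-neighbor rules was already noted in \cite{HI}.

\medskip\noindent\textit{The bound is not uniform in the lookback.}
Let the increments be independent standard Gaussian variables, so that $\sigma^2=1$, and let $L$ be even. Then $|U_0-U_{-1}|^2$ is $\chi^2_L$, and exceeds $5L/4$ with probability at most $e^{-cL}$.

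For $k\ge2$, given $\mathcal G_t$, the pair $(X_{t+1}-X_{t+1-k},X_{t+2}-X_{t+2-k})$ is a translate of $(\xi_{t+1},\xi_{t+1}+\xi_{t+2})$. Translating a centered Gaussian vector $Z$ can only decrease $\E e^{-\lambda|Z|^2}$, which here equals $(1+6\lambda+4\lambda^2)^{-1/2}$. Successive conditioning gives, for a small fixed $\lambda>0$,
\[
\P\big(|U_0-U_{-k}|^2\le5L/4\big)\le\Big(\frac{e^{5\lambda}}{1+6\lambda+4\lambda^2}\Big)^{L/4}\le e^{-cL}.
\]
Outside an event of probability at most $ne^{-cL}$, the nearest date is thus $-1$, and the forecast is $Y_{-1}=X_0$. By Doob's inequality, $\E|\Delta_n|^4\le Cn^2$. The Cauchy--Schwarz inequality now gives
\[
\mathcal R_n\le\sigma^2+Cn^{3/2}e^{-cL/2}.
\]
The excess vanishes as soon as $L\ge C'\log n$ with $C'$ large. So the inequality $\mathcal R_n\ge2H\sigma^2$ for all $n$ and $L$ is false on a single path, even for the Gaussian random walk.

\section{Conclusion}

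On one martingale path with overlapping windows, attention that fits its training targets has asymptotically at least twice the Bayes risk. Training a regular encoder does not avoid this cost, whatever its size. Noise reuse and forecast collapse occur on the two sides of one transition, at $\beta_n\asymp n^{1/L}$.

The theorem concerns attention over stored windows, with $L$ and $H$ fixed. It does not cover arbitrary Transformers, such as the PatchTST model in the experiments of \cite{A}. For unbounded increments we obtain the lower bound and the limit law of the error, but not the convergence of its second moment. The behavior for lookbacks growing more slowly than $\log n$ also remains open.

\section*{Appendix}

\subsection*{A.1 Number of visits: proof of Lemma~\ref{lem:scale}}

\textit{Lower bound.}
Let $M_t$ count the dates $i\in[t-n/3,t-D]$ with $Q_i=Q_t$. The dates $1\le t\le n/3$ with $|X_t-X_0|\le K\sqrt n$ and $|U_t-X_t\one|\le K$ occupy at most $C_K\sqrt n\rho^{-L}$ cubes. In each cube, at most $\delta\rho^L\sqrt n+D$ of them have $M_t<\delta\rho^L\sqrt n$. By stationarity and Chebyshev's inequality,
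\[
\P(M_0<\delta\rho^L\sqrt n)\le\frac{\E\xi_1^2}{K^2}+\P(|U_0-X_0\one|>K)+C_K\Big(\delta+\frac{D}{\rho^L\sqrt n}\Big).
\]
For slow $r_n$ we have $\rho^L\sqrt n\to\infty$. Also $m\ge(1-o_\P(1))M_0$ by \eqref{eq:birk}. Choosing $K$ large and then $\delta$ small proves the first claim.

\medskip\noindent\textit{An occupation bound.}
We use a discrete form of Tanaka's argument. For $a\ge1$, the function $f(x)=\sqrt{a^2+x^2}$ is convex and $1$-Lipschitz, with $f''\ge c/a$ on $[-2a,2a]$. Hence
\[
f(x+y)-f(x)-f'(x)y\ge\frac ca\,\ind\{|x|\le a\}\min(y^2,1).
\]
Summing along the martingale gives, for any $\mathcal G_t$-measurable $x$ and any $\ell\ge1$,
\begin{equation}\label{eq:tanaka}
\E\Big[\sum_{i=t}^{t+\ell-1}\ind\{|x+X_i-X_t|\le a\}\min(\xi_{i+1}^2,1)\Bigm|\mathcal G_t\Big]
\le Ca\,\E\big[|X_{t+\ell}-X_t|\bigm|\mathcal G_t\big].
\end{equation}

\noindent\textit{Upper bound.}
First fix $r$. By \eqref{eq:tanaka} with $a=1$, the sum of $\min(\xi_{i+1}^2,1)$ over the visits in $[1,n]$ is $O_\P(\sqrt n)$. Its average per visit converges to $\E[\min(\xi_1^2,1)\mid\mathcal I_r]>0$. So $[1,n]$ contains $O_\P(\sqrt n)$ visits. Since $T_r^k$ preserves $\P$, the $k$th past visit and the $k$th future visit are at distances from $0$ with the same law. Thus $s=O_\P(n^{1/(2L)})$ for $J=I_n^\circ$ and each fixed $r$.

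To let $r$ grow, use $d=\min_{i\in I_n^\circ}|U_i-U_0|$, which does not depend on $r$. Bound the volume of the points of $Q_0$ within $\delta/s$ of its boundary or of a training window in $Q_0$. With \eqref{eq:birk} and the coupling, this gives
\[
\limsup_r\limsup_n\P(sd\le\delta)\le C\delta^L .
\]
Choosing $\delta$ small and a large fixed $r$ shows that $1/d=O_\P(n^{1/(2L)})$. Along $r_n$, property (P) gives $sd=O_\P(1)$. The second claim follows. \hfill$\square$

\subsection*{A.2 Kernel averages: proofs of Lemmas~\ref{lem:tail} and~\ref{lem:avg}}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The contribution of the visits, averaged over $u$, is at most $Cm^{-1}\sum_{i\in J:\,Q_i=Q_0}(1+|\eps_i|)$. This is $O_\P(1)$ by \eqref{eq:birk}.

For the other dates, put $z_i=(q_i-q_0)/\rho\in\mathbb Z^L$ and $b_i=(1+|\eps_i|)(1+|z_i|_\infty)^{-L-1}$. Let $F=\sum_{0\le i<t}b_i$, where $t$ is the first positive visit. In the term of index $i$ of $\E F$, move the origin to $i$. The old origin becomes the last occupation date, up to time $0$, of its cube. Each cube has at most one such date, so
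\[
\E F\le\E(1+|\eps_0|)\sum_{z\in\mathbb Z^L}(1+|z|_\infty)^{-L-1}<\infty .
\]
Fix $r$ and suppose that $0$ is isolated. Isolated visits then have a positive limiting frequency. By Birkhoff's theorem applied to $F$, the quantity $m^{-1}\sum_{i\in J}b_i$ stays bounded as $n\to\infty$, uniformly in $J$.

With probability at least $1-2L/r$, the point $u$ is at distance at least $\rho/r$ from the boundary of $Q_0$. Then $|U_i-u|\ge\rho|z_i|_\infty/r$, and the dates with $z_i\ne0$ contribute at most
\[
\frac{Cr^{L+1}}{\lambda\rho}\cdot\frac1m\sum_{i\in J}b_i .
\]
This is $o_*(1)$, because $\lambda\to\infty$ for fixed $r$ on the event that $0$ is isolated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
We work on $\{\tau_n\ge M\}$ with $M\ge1$. Put $b=\beta_n^{-1/2}$, so that $sb=\sqrt{\tau_n}$. For slow $r_n$, we have $b/\rho\to0$ in probability. For a density $\chi$, write $\chi_t=t^{-L}\chi(\cdot/t)$. Define
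\[
\omega(x)=\pi^{-L/2}\det(A_n)\exp(-|A_nx|^2),\qquad
\mu_g=s^{-L}\sum_{i\in J:\,Q_i=Q_0}g(\eps_i)\delta_{U_i}.
\]
For $g\ge0$, the mass of $\mu_g$ is $\rho^L(\nu g+o_\P(1))$ by \eqref{eq:birk}.

Let $g\ge0$ be bounded and Lipschitz, and let $\chi$ be an even Lipschitz density with compact support. For an integer $R\ge1$, put $\varphi(x,e)=\chi_R(x)g(e)$. For $a=1,2$, the integral of $1-\exp(-a\varphi)$ against $dx\otimes\nu$ is $a\,\nu g+O(R^{-L})$. Proposition~\ref{prop:poisson}, applied to $\varphi$ and $2\varphi$, therefore gives
\[
\av\big(\exp(-N^u\varphi)-\exp(-\nu g)\big)^2\le CR^{-L}+o_\P(1).
\]
Hence $\av(\nu g-N^u\varphi)_+\le CR^{-L/2}+o_\P(1)$. Outside a boundary layer of vanishing relative volume, $N^u\varphi=\mu_g*\chi_{R/s}(u)$. Since we know the total mass of $\mu_g$, the one-sided bound becomes
\[
\rho^{-L}\big\|\mu_g*\chi_{R/s}-(\nu g)\ind_{Q_0}\big\|_1\le CR^{-L/2}+o_\P(1).
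\]
Convolve with $\omega_b$, and use
\[
\|\omega_b-\omega_b*\chi_{R/s}\|_1\le\frac{CR}{sb},\qquad
\|\ind_{Q_0}*\omega_b-\ind_{Q_0}\|_1\le C\rho^{L-1}b .
\]
This yields
\[
\av|\mu_g*\omega_b(u)-\nu g|\le C\big(R^{-L/2}+RM^{-1/2}\big)+o_\P(1).
\]
Thus $\mu_g*\omega_b(U_0)-\nu g$ tends to zero in probability on $\{\tau_n\ge M\}$, as $n\to\infty$ and then $M\to\infty$. This extends to the positive and negative parts $g$ of the coordinates of $e$. Indeed, truncating $g$ at $K$ changes $\mu_g*\omega_b$ by at most $\nu(g-K)_++o_\P(1)$ on average over $Q_0$.

Now multiply the numerator and denominator of $\Delta_n$ by $(sb)^{-L}\pi^{-L/2}\det A_n$, and use Lemma~\ref{lem:tail} with $\lambda=1/b$. The following errors all tend to zero in probability.
\begin{itemize}
\item The dates of $J$ that are not visits contribute $o_\P(1)$.
\item For the visits, \eqref{eq:lin} shows that replacing $\Phi_n$ by $A_n$ costs at most $C\rho\,\Gamma(1/b)$.
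\item The terms $(X_i-X_0)\one$, $i\in J$, contribute at most $Cb\,\Gamma(1/b)$.
\item Each overlapping date contributes $O_\P(1)\exp(-\beta_n|U_i-U_0|^2/\kappa^2)$.
\end{itemize}
So the denominator tends to $1$, and the numerator tends to $\int e\,\nu(de)=0$.
\end{proof}

\subsection*{A.3 Regularity at the training windows: proof of Lemma~\ref{lem:lip}}

Put $y_{ij}=\sqrt{\beta_n}|\Phi_n(U_i)-\Phi_n(U_j)|$ and
\[
G_i=\sum_jw_j(U_i)e^{3y_{ij}}(1+|\eps_j|).
\]
We bound $\sum_iG_i$ by the covering argument of kernel regression \cite{DW}. Partition $\R^L$ into cubes of side $\beta_n^{-1/2}$. The denominator of the weights at $U_i$ is at least $e^{-\kappa^2L}$ times the number of training windows in the cube of $U_i$. For each $j$, therefore,
\[
\sum_iw_j(U_i)e^{3y_{ij}}\le e^{\kappa^2L}\sum_{\text{occupied cubes }B}\ \max_{U_i\in B}e^{-y_{ij}^2+3y_{ij}}\le C,
\]
where we used $y_{ij}\ge\sqrt{\beta_n}|U_i-U_j|/\kappa$. This proves the first claim.

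Let $\delta=\kappa\sqrt{\beta_n}|x-U_i|$, with $\delta G_i\le1/4$. We have $w_j(x)=w_j(U_i)e^{t_j}/z$, where
\[
t_j=2\beta_n\langle\Phi_n(x)-\Phi_n(U_i),\Phi_n(U_j)-\Phi_n(U_i)\rangle,\qquad z=\sum_jw_j(U_i)e^{t_j}.
\]
Since $|t_j|\le2\delta y_{ij}$, we get $|e^{t_j}-1|(1+y_{ij})\le2\delta e^{3y_{ij}}$. In particular $|z-1|\le2\delta G_i\le1/2$. Moreover,
\[
|Y_j-X_i\one|\le C(1+\beta_n^{-1/2})(1+|\eps_j|)(1+y_{ij}).
\]
Consequently
\begin{align*}
|\hat f_n(x)-\hat f_n(U_i)|
&\le2\sum_jw_j(U_i)\big(|e^{t_j}-1|+|z-1|\big)|Y_j-X_i\one|\\
&\le C\delta(1+\beta_n^{-1/2})G_i^2 ,
\end{align*}
which is the second claim. \hfill$\square$

\subsection*{A.4 The least-squares coefficient: proof of Proposition~\ref{prop:lin}}

We have $\hat a-1=M/V$, where
\[
V=\sum_{i\in I_n}X_i^2,\qquad M=\sum_{h=1}^H\frac{H-h+1}H\sum_{i\in I_n}X_i\xi_{i+h}.
\]
By Doob's inequality, $|X_0|+\max_{i\in I_n}|X_i|=O_\P(\sqrt n)$. If we replace $X_i$ by $X_i\ind\{|X_i|\le K\sqrt n\}$, each inner sum of $M$ has orthogonal terms and variance at most $K^2n^2\E\xi_1^2$. Thus $M=O_\P(n)$.

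By \eqref{eq:tanaka}, for $0<\gamma<1$ and $\delta\sqrt n\ge1$,
\[
\E\,\#\{i\in I_n:|X_i|\le\delta\sqrt n\}\le C\delta n/\gamma^2+n\P(|\xi_1|<\gamma).
\]
Choosing $\gamma$ and then $\delta$ small shows that $n^2/V=O_\P(1)$. This proves the first claim.

Under the additional hypotheses, take $k$ consecutive blocks of length $\ell=\lfloor n/k\rfloor$ in $I_n$. By \eqref{eq:tanaka}, there are $\delta>0$ and $\ell_0$ such that the following holds for $\ell\ge\ell_0$. Given the past at the start of a block, the expected number of its dates with $|X_i|\le\delta\sqrt\ell$ is at most $\ell/4$. Each block therefore contributes at least $\delta^2\ell^2/2$ to $V$ with conditional probability at least $1/2$. Hence
\[
\P\big(V<\delta^2\lfloor n/k\rfloor^2/2\big)\le2^{-k},\qquad1\le k\le n/\ell_0 .
\]
Together with $V\ge x_*^2$, this gives $\E V^{-4}\le Cn^{-8}$. Burkholder's inequality gives $\E X_0^8\le Cn^4$ and $\E M^8\le Cn^8$. By H\"older's inequality,
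\[
\E[(\hat a-1)^2X_0^2]\le(\E M^8)^{1/4}(\E X_0^8)^{1/4}(\E V^{-4})^{1/2}\le C/n ,
\]
which proves the second claim. \hfill$\square$

\end{document}
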